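\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Z}{\mathbb Z}\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{{\bm i}}\newcommand{\bj}{{\bm j}}\newcommand{\bk}{{\bm k}}
\newcommand{\bl}{{\bm l}}\newcommand{\bn}{{\bm n}}\newcommand{\bu}{{\bm u}}
\newcommand{\bz}{{\bm 0}}\newcommand{\cT}{\mathcal T}
\newcommand{\hg}{\widehat\gamma_{\bm n}}
\newcommand{\scut}{\widehat\sigma^2_{\bm n,c}}
\newcommand{\slin}{\widehat\sigma^2_{\bm n,lin}}

\title{Limit Laws for Cut-Off Estimators of the Asymptotic Variance of Random Fields and for Nonlinear Statistics of the Correlogram}
\author{Claude}
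\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic variance of a stationary random field on $\Z^q$, observed at $N$ sites, can be estimated by summing the sample autocovariances whose modulus exceeds a threshold $\|\bj\|^\alpha/N$ growing with the lag $\bj$. Cut-off estimators of this kind were proposed by Prause and Steland, who found numerically that they hardly depend on the lag truncation. We ask how they behave when the threshold, rather than the truncation, decides which lags are used. For $\alpha>q/2$ the estimator is asymptotically normal. It equals a linear lag-window estimator, whose window is a $\chi^2_3$ tail probability, plus asymptotically independent Gaussian noise. For $\alpha\le q/2$ and fields with a Gaussian component it is inconsistent. The error then converges to the sum of a Gaussian quadratic form, an independent normal variable and a bias caused by skewness.

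The proofs rest on a central limit theorem of Breuer--Major type for sums of possibly discontinuous functions of sample autocovariances. It allows $N^{1-\epsilon}$ lags in general, and the optimal number $o(N)$ for bounded finitely dependent fields and for fields with a Gaussian component.
\\[0.2cm]
\textbf{MSC 2020 subject classifications:} 62M40, 62E20, 60G60, 60F05.
\\[0.2cm]
\textbf{Keywords and phrases:} Correlogram, cumulants, imaging, long-run variance, random field, thresholding.
\end{abstract}

\section{Introduction}

To compare an image, or a series of images, with a reference, one may add up the pixelwise differences and standardize the sum. Suppose that under the null hypothesis these differences form a centered stationary field $\{\xi_\bi:\bi\in\Z^q\}$, observed on $\Gamma_\bn=\prod_{i=1}^q\{1,\dots,n_i\}$, and put $N=n_1\cdots n_q$. The standardization requires an estimate of
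\[
\sigma^2=\sum_{\bj\in\Z^q}\gamma(\bj),\qquad \gamma(\bj)=\E(\xi_\bz\xi_\bj).
\]
Let $\Gamma_\bn(\bj)=\{\bi\in\Gamma_\bn:\bi+\bj\in\Gamma_\bn\}$, let $N_\bj$ be its cardinality, and let $\hg(\bj)=N_\bj^{-1}\sum_{\bi\in\Gamma_\bn(\bj)}\xi_\bi\xi_{\bi+\bj}$. Prause and Steland \cite{PS} proposed the cut-off estimator, which for constant weights reads
\begin{equation}\label{cut}
\scut=\sum_{|\bj|\le\bm m}\hg(\bj)\,\bm 1\{|\hg(\bj)|>c_\bn(\bj)\},\qquad
c_\bn(\bj)=\frac{\|\bj\|^\alpha}{N}-\delta .
\end{equation}
Here $|\bj|\le\bm m$ means $|j_i|\le m_i$ for all $i$, $\|\cdot\|$ is the Euclidean norm and $\delta$ is a small offset. They prove consistency when $(\max m_i)^3/\min n_i\to0$, by showing that the thresholding is then negligible. Their simulations show something stronger: the error is almost unaffected by $\bm m$, even if $\bm m$ is comparable to the size of the image.

So what is the limit law of \eqref{cut} when the threshold does the work, and for which $\alpha$ can it replace the truncation? The difficulty is that the threshold passes gradually through the noise level $N^{-1/2}$. The number of lags which are kept or discarded at random grows like a power of $N$, and the estimator is a discontinuous function of all of them.

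Our contributions are as follows, stated here for $\delta=0$. If $\alpha>q/2$, the estimator is asymptotically normal at the rate $N^{1/2-q/(4\alpha)}$, even when $m_i$ is a fixed fraction of $n_i$. If $\alpha>q$, no truncation is needed at all. The hard threshold acts as the smooth lag window
\[
\bj\mapsto\PP\Big(\chi_3^2>\frac{\|\bj\|^{2\alpha}}{vN}\Big),\qquad v=\sum_\bl\gamma(\bl)^2,
\]
and adds independent noise of the same order as the error of that lag-window estimator. For $\alpha\le q/2$ we find a non-degenerate limit law, so the exponent $q/2$ is sharp. These results are derived from a limit theory for general sums $\sum_\bj h_\bj(Z_\bj)$ of functions of the standardized sample autocovariances $Z_\bj$.

Let us compare this with earlier work. Linear statistics of the correlogram are well understood, see \cite{LW} for time series, \cite{NY,FJ} for random fields and \cite{KV} for bandwidths proportional to the sample size. For the sum of squares of a time series' correlogram, Hong \cite{Hong} proved a central limit theorem under independence. Xiao and Wu \cite{XW} extended it to dependent series and $O(N^{1-\epsilon})$ lags, and also treated the maximum. This is the closest predecessor of Theorem~\ref{clt}. Thresholding of the correlogram was studied by Paparoditis and Politis \cite{PP} and by Xiao and Wu \cite{XW2}, who obtain rates of convergence. For functions of an exactly Gaussian field the relevant result is that of Breuer and Major \cite{BM}, whose reduction to Hermite polynomials we follow. It cannot be applied to sample autocovariances, and Theorems~\ref{all} and~\ref{crit} show that its conclusion fails for them when the number of lags is of order $N$. We know of no earlier limit theorem for general functions of a growing correlogram, nor of a limit law for \eqref{cut}, even for $q=1$.

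Section~\ref{S2} presents the general theory and Section~\ref{S3} the results on the cut-off estimator. Section~\ref{S4} contains examples. All proofs are given in Section~\ref{S5}.

\section{Nonlinear Statistics of the Sample Autocovariances}\label{S2}

\subsection{Setting}

Limits are taken along a sequence of sample sizes with $\min n_i\to\infty$. A field is called finitely dependent if there is $r_0<\infty$ such that its restrictions to any two sets at distance greater than $r_0$ are independent.

\medskip\noindent\textbf{Assumption 1:} The real-valued field has the form $\xi_\bi=F(\eta_{\bi+\bl}:\bl\in\Z^q)$ for a strictly stationary, finitely dependent field $\eta$. Further, $\E\xi_\bz=0$, $\E\xi_\bz^2>0$, all moments of $\xi_\bz$ are finite, and for every $K$
\[
\E\big(\xi_\bz-\E(\xi_\bz\mid\eta_\bl:\|\bl\|\le r)\big)^2=O(r^{-K}),\qquad r\to\infty .
\]

Some results use the following additional condition, which holds for every Gaussian field satisfying Assumption~1.

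\medskip\noindent\textbf{Assumption 2:} $\xi=\xi^{(1)}+\xi^{(2)}$ for independent fields, where $\xi^{(2)}$ is centered, stationary and Gaussian with positive variance and absolutely summable covariances.
\medskip

Fix $\theta\in(0,1)$ and let $\Lambda_\bn=\{\bj:|j_i|\le\theta n_i\text{ for all }i\}$. Then $N_\bj\ge(1-\theta)^qN$ on $\Lambda_\bn$. Put $X_\bj=\sqrt{N_\bj}\,(\hg(\bj)-\gamma(\bj))$, so that $X_{-\bj}=X_\bj$, and
\[
v(\bu)=\sum_\bl\gamma(\bl)\gamma(\bl+\bu),\qquad v=v(\bz),\qquad \rho(\bu)=v(\bu)/v,\qquad \varrho_\ell=\sum_\bu\rho(\bu)^\ell .
\]
The following lemma is a version of Bartlett's formula.

\begin{lemma}\label{bart}
Let Assumption 1 hold and consider lags in $\Lambda_\bn$.
\begin{itemize}
\item[(a)] $|\Cov(X_\bj,X_\bk)|\le\psi(\bj-\bk)+\psi(\bj+\bk)$ for a summable $\psi$ not depending on $\bn$.
\item[(b)] For fixed $\bu$, $\Cov(X_\bj,X_{\bj+\bu})\to v(\bu)$, as $\bn\to\infty$ and $\|\bj\|\to\infty$.
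\item[(c)] There are $j_0\ge1$ and $\rho_0<1$ such that, for large $\bn$ and $\|\bj\|,\|\bk\|\ge j_0$, we have $v/2\le\Var X_\bj\le2v$, and $|\operatorname{Corr}(X_\bj,X_\bk)|\le\rho_0$ unless $\bk=\pm\bj$.
\end{itemize}
The same holds for the field $\xi^{(2)}$ of Assumption 2.
\end{lemma}

Under Assumption 2 we choose $j_0$ to serve both fields. Call $J\subset\Lambda_\bn$ \emph{admissible} if $\|\bj\|\ge j_0$ and $-\bj\notin J$ for all $\bj\in J$. For such lags let $Z_\bj=X_\bj/\sqrt{\Var X_\bj}$ and $r_{\bj\bk}=\E Z_\bj Z_\bk$.

\subsection{Asymptotic distribution theory}

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $H_\ell$ be the monic Hermite polynomials, and put $a_\ell(h)=\E h(G)H_\ell(G)$ and $\|h\|_\phi^2=\E h(G)^2$. For $d\in\mathbb N$ define
\[
\|h\|_{(d)}=\|g\|_{L^1(\R)}+\operatorname{TV}(g),\qquad g(x)=h(x)/(1+x^2)^d,
\]
where TV is the total variation. This norm permits jumps and polynomial growth.

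Consider admissible sets $J=J_\bn$ with $M=|J|\to\infty$ and functions $h_\bj=h_{\bn,\bj}$ with
\begin{equation}\label{hb}
\sup_\bn\max_{\bj\in J}\|h_\bj\|_{(d)}<\infty\qquad\text{for some }d .
\end{equation}
Define
\[
U_\bn=\frac1{\sqrt M}\sum_{\bj\in J}\big(h_\bj(Z_\bj)-\E h_\bj(G)\big),\qquad
V_\bn=\frac1M\sum_{\bj,\bk\in J}\sum_{\ell\ge1}\frac{a_\ell(h_\bj)a_\ell(h_\bk)}{\ell!}\,r_{\bj\bk}^\ell .
\]
Thus $V_\bn$ is the variance that $U_\bn$ would have if the $Z_\bj$ were jointly Gaussian.

\begin{theorem}\label{clt}
Suppose that Assumption 1, \eqref{hb} and one of the following conditions hold.
\begin{itemize}
\item[(C1)] $M=O(N^{1-\epsilon})$ for some $\epsilon>0$.
\item[(C2)] $M=o(N)$, and $\xi$ is bounded and finitely dependent.
\item[(C3)] $M=o(N)$, and Assumption 2 holds.
\end{itemize}
If $V_\bn\to V$, then $U_\bn\Rightarrow\mathcal N(0,V)$, as $\bn\to\infty$.
\end{theorem}

Conditions (C1) and (C2) allow lattice distributions, such as those of binary images. The restriction $M=o(N)$ cannot be removed, see Theorem~\ref{crit}. Without a linear component, however, normality persists up to $M\asymp N$, with a different mean and variance. Write $\kappa$ for joint cumulants and put
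\[
b_\bn=\frac1{6\sqrt M}\sum_{\bj\in J}a_3(h_\bj)\,\E Z_\bj^3,\qquad
V'_\bn=\frac1{4M}\sum_{\bj,\bk\in J}a_2(h_\bj)a_2(h_\bk)\,\kappa(Z_\bj,Z_\bj,Z_\bk,Z_\bk).
\]

\begin{theorem}\label{all}
Suppose that Assumptions 1 and 2 and \eqref{hb} hold, and that $a_1(h_\bj)=0$ for all $\bj\in J$. If $V_\bn+V_\bn'\to V$, then $U_\bn-b_\bn\Rightarrow\mathcal N(0,V)$, as $\bn\to\infty$.
\end{theorem}

\subsection{Discussion of the assumptions}

Assumption 1 covers finitely dependent fields with all moments. It also covers linear fields with geometrically decaying coefficients and innovations with all moments, and their centered Lipschitz transforms. Assumption 2 describes a signal observed with independent Gaussian sensor noise, however weak. The Gaussian moving average and autoregressive models simulated in \cite{PS} satisfy both. On the other hand, we require more moments than \cite{PS} and \cite{XW}, and a faster decay of dependence than \cite{XW}. The gain lies in the class of statistics and in the range of lags.

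\section{Limit Laws for the Cut-Off Estimator}\label{S3}

Throughout this section $\alpha>0$ is fixed, $m_i<n_i$ and $n_i/N^{1/q}\to\lambda_i\in(0,\infty)$. We let $\delta=\delta_\bn\ge0$ in \eqref{cut} be a bounded sequence with $\delta_\bn\sqrt N\to\bar\delta\in[0,\infty]$. A fixed positive offset gives $\bar\delta=\infty$. In the experiments of \cite{PS}, however, $\delta=10^{-4}$ and $\delta\sqrt N\le0.025$, which is close to the case $\bar\delta=0$. Define
\[
R=(\sqrt N+\delta_\bn N)^{1/\alpha},\qquad \tau(x)=1+(1+\bar\delta)(\|x\|^\alpha-1),\quad x\in\R^q,\ \|x\|\ne1 .
\]
The function $\tau$ takes values in $[-\infty,\infty]$. It is the limiting shape of the threshold, because
\begin{equation}\label{shape}
\sqrt N\,c_\bn(\bj)=1+(1+\delta_\bn\sqrt N)(\|\bj/R\|^\alpha-1).
\end{equation}

For $t\in[0,\infty]$ let $\cT_t(z)=z\bm 1\{|z|>t\}$ and $A_\ell(t)=a_\ell(\cT_t)$. These coefficients vanish for even $\ell$ and for $t=\infty$. The identities $zH_\ell=H_{\ell+1}+\ell H_{\ell-1}$ and $(H_\ell\phi)'=-H_{\ell+1}\phi$ give
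\begin{align*}
w(t)&:=A_1(t)=2t\phi(t)+2(1-\Phi(t))=\PP(\chi^2_3>t^2),\\
A_\ell(t)&=2\phi(t)\big(H_\ell(t)+\ell H_{\ell-2}(t)\big),\qquad \ell=3,5,\dots
\end{align*}
In particular $A_3(t)=2t^3\phi(t)$. Note also that $\sum_\ell A_\ell(t)^2/\ell!=\E\cT_t(G)^2=w(t)$.

\subsection{Rapidly growing thresholds}

We compare $\scut$ with the linear lag-window statistic
\[
\slin=\sum_{|\bj|\le\bm m}w(t_\bj)\,\hg(\bj),\qquad t_\bj=\sqrt{N_\bj/v}\;c_\bn(\bj)_+ ,
\]
whose weights are deterministic. Here $y_+=\max(y,0)$.

\begin{theorem}\label{sub}
Let Assumption 1 hold, $R^q=O(N^{1-\epsilon})$ for some $\epsilon>0$, and $m_i/R\to\mu_i\in(0,\infty]$. Assume that $m_i\le\theta n_i$ for all $i$ and some $\theta<1$, or that $\alpha>q$. Put $D=\prod_i(-\mu_i,\mu_i)$ and $t(x)=\tau(x)_+/\sqrt v$. Then, as $\bn\to\infty$,
\[
\sqrt{N/R^q}\,\big(\slin-\sigma^2,\ \scut-\slin\big)\Rightarrow\mathcal N(0,V_1)\otimes\mathcal N(0,V_2),
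\]
where
\[
V_1=2\sigma^4\int_Dw(t(x))^2\,dx,\qquad V_2=2v\sum_{\ell\ge3}\frac{\varrho_\ell}{\ell!}\int_DA_\ell(t(x))^2\,dx .
\]
In particular, $\sqrt{N/R^q}\,(\scut-\sigma^2)\Rightarrow\mathcal N(0,V_1+V_2)$. We have $V_2>0$ if and only if $0<t(x)<\infty$ on a subset of $D$ of positive measure. If $\xi$ is bounded and finitely dependent, or if Assumption 2 holds, then $R^q=o(N)$ suffices.
\end{theorem}

All truncations with $m_i/R\to\infty$ lead to the same limit law, in agreement with the stability observed in \cite{PS}. If $\bar\delta=0$, the additional variance $V_2$ is always positive, even when $\sigma^2=0$. If $\bar\delta=\infty$, it vanishes, and the estimator behaves like the plain sum over the lags with $|\bj|\le\bm m$ and $\|\bj\|\le R$.

\subsection{Slowly growing thresholds}

Now let $R/N^{1/q}\to b\in(0,\infty]$ and $m_i/N^{1/q}\to\mu_i\in(0,\lambda_i)$. For $x\in D=\prod_i(-\mu_i,\mu_i)$ put
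\[
\varpi(x)=\prod_{i=1}^q\Big(1-\frac{|x_i|}{\lambda_i}\Big),\qquad t(x)=\tau(x/b)_+\sqrt{\varpi(x)/v},\qquad k(x)=\frac{w(t(x))}{\varpi(x)},
\]
and let $k=0$ outside $D$. Let $\nu_1,\nu_2,\dots$ be the eigenvalues of the Hilbert--Schmidt operator with kernel $k(x-y)$ on $L^2(\prod_i[0,\lambda_i])$. Finally, let $\zeta=\sum_{\bi,\bl}(\E\xi_\bz\xi_\bi\xi_\bl)^2$.

\begin{theorem}\label{crit}
In this setting let Assumptions 1 and 2 hold. Then, as $\bn\to\infty$,
\[
\scut-\sigma^2\Rightarrow\sigma^2\sum_{l\ge1}\nu_l(G_l^2-1)+\sqrt{V_3}\,G_0+B,
\]
where $G_0,G_1,\dots$ are independent standard normal variables and
\[
V_3=2v\sum_{\ell\ge3}\frac{\varrho_\ell}{\ell!}\int_D\frac{A_\ell(t(x))^2}{\varpi(x)}\,dx,\qquad
B=\frac{\zeta}{6v}\int_D\frac{A_3(t(x))}{\varpi(x)}\,dx .
\]
\end{theorem}

The first term is of the fixed-$b$ type known from \cite{KV}. The other two are produced by the thresholding. Together, the two theorems determine the exponents which lead to consistency.

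\begin{corollary}\label{iff}
Let Assumptions 1 and 2 hold, $\sigma^2>0$ and $m_i=\lfloor\theta n_i\rfloor$ with $0<\theta<1$.
\begin{itemize}
\item[(i)] If $\delta=0$, then $\scut$ is weakly consistent if and only if $\alpha>q/2$.
\item[(ii)] If $\delta>0$ is fixed, then $\scut$ is weakly consistent if and only if $\alpha>q$.
\end{itemize}
Sufficiency needs only Assumption 1. For $\alpha>q$ it also holds when all observed lags are used.
\end{corollary}

\section{Examples and Concluding Remarks}\label{S4}

\subsection{Uncorrelated fields}

Let $\xi$ be uncorrelated, but not necessarily independent. Then $\varrho_\ell=1$ and $v=\sigma^4$, so that
\[
V_1+V_2=2\sigma^4\int_Dw(t(x))\,dx .
\]
This is the classical variance formula with the window in place of its square. Take $\delta=0$ and $D=\R^q$, and let $Y,Y'$ be independent $\chi^2_3$ variables. By Fubini's theorem,
\[
\frac{V_1+V_2}{V_1}=\frac{\E Y^{q/(2\alpha)}}{\E\min(Y,Y')^{q/(2\alpha)}},
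\]
which is about $1.31$ for $\alpha=q$.

Theorem~\ref{clt} also applies to the number of lags $\bj\in J$ with $|Z_\bj|>\Phi^{-1}(1-p/2)$, that is, to the number of points outside the pointwise bands of a correlogram plot. By Lemma~\ref{bart}, $V_\bn\to p(1-p)$. Hence this count has the same normal approximation as a binomial variable with parameters $M$ and $p$.

\subsection{A spatial moving average}

For $\delta=0$ the threshold reaches one standard error at the radius $(vN)^{1/(2\alpha)}$. This suggests viewing the choice of $\alpha$ as the choice of a bandwidth. For model (M1) of \cite{PS}, with central weight $1$ and eight weights $0.3$, one computes $v\approx9.66$. The exponents found optimal there are $5.8$ for $N=1200$ and $6.4$ for $N=2700$. They correspond to nearly the same radius, namely $2.24$ and $2.21$. This is only an illustration, as such radii are too small to test the limit theorems.

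\subsection{Concluding remarks}

We have treated real-valued fields with known mean and constant weights. We have not determined how many moments are needed for a given $\alpha$, nor whether Assumption 2 can be omitted from Theorems~\ref{all} and~\ref{crit}.

\section{Proofs}\label{S5}

Constants $c,C$ do not depend on $\bn$ or on the lags, and $\bn$ is taken large. Bounds of the form $O(N^{-K})$ hold for every $K$.

\subsection{Proofs of Section~\ref{S2}}

By H\"older's inequality, the approximation in Assumption 1 holds in every $L^p$. A set of $r$ points with diameter $s$ splits into two parts at distance at least $s/r$. For large $s$, the joint cumulant of the approximations of radius $s/(3r)$ at these points therefore vanishes. Hence, for all $r\ge2$ and $K$,
\begin{equation}\label{decay}
|\kappa(\xi_{\bi_1},\dots,\xi_{\bi_r})|\le C_{r,K}\,(1+\operatorname{diam}\{\bi_1,\dots,\bi_r\})^{-K}.
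\end{equation}

\begin{proof}[Proof of Lemma~\ref{bart}]
We use only the summability of the second and fourth cumulants, so that the proof also covers $\xi^{(2)}$. Put
\[
S(\bj,\bk)=\sum_\bl\omega_{\bj\bk}(\bl)\gamma(\bl)\gamma(\bl+\bk-\bj),\qquad
\omega_{\bj\bk}(\bl)=\frac{\#\{\bi\in\Gamma_\bn(\bj):\bi+\bl\in\Gamma_\bn(\bk)\}}{\sqrt{N_\bj N_\bk}}\le1 .
\]
Then $\Cov(X_\bj,X_\bk)$ differs from $S(\bj,\bk)+S(\bj,-\bk)$ by at most $\sum_\bl|\kappa(\xi_\bz,\xi_\bj,\xi_\bl,\xi_{\bl+\bk})|$, which is summable over $(\bj,\bk)$. This gives (a). For fixed $\bl,\bu$ we have $\omega_{\bj,\bj+\bu}(\bl)\to1$ uniformly on $\Lambda_\bn$. Dominated convergence gives (b), and hence the variance bounds in (c).

Suppose that $|\operatorname{Corr}(X_\bj,X_\bk)|\to1$ along a sequence with $\|\bj\|,\|\bk\|\to\infty$ and $\bk\ne\pm\bj$. By (a), after passing to a subsequence and possibly changing the sign of $\bk$, the difference $\bk-\bj=\bu\ne\bz$ is constant. By (b), $|\rho(\bu)|=1$, so $\gamma(\cdot+\bu)=\pm\gamma$. This is impossible for a non-zero square summable sequence.
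\end{proof}

In particular, for admissible $J$ and $|r|\le1$,
\begin{equation}\label{rows}
\max_{\bj\in J}\sum_{\bk\in J}|r_{\bj\bk}|\le C,\qquad
\Big|\sum_{\ell\ge1}\frac{a_\ell(f)a_\ell(g)}{\ell!}r^\ell\Big|\le|r|\,\|f\|_\phi\|g\|_\phi .
\end{equation}

We first treat polynomials. Graphs below are directed multigraphs. Connectedness, degrees and cycles refer to the underlying undirected graph. Loops and pairs of parallel edges count as cycles, and a loop adds two to the degree. If edge $e$ carries the lag $\bj_e$, the \emph{form} of a cycle $\mathcal C$ is $F_{\mathcal C}=\sum_{e\in\mathcal C}\pm\bj_e$, with signs given by the direction in which the edges are traversed.

\begin{lemma}\label{graph}
Let $r\ge2$ and let $\bj_1,\dots,\bj_r$ belong to an admissible set, repetitions being allowed. Then $\kappa(Z_{\bj_1},\dots,Z_{\bj_r})=\sum_{\mathcal G}\kappa_{\mathcal G}$. The sum runs over a finite family of connected graphs with edges $1,\dots,r$ and all degrees at least two, and for every $K$
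\[
|\kappa_{\mathcal G}|\le C_{r,K}\,N^{1-r/2}\Big(1+\max_{\mathcal C\text{ cycle of }\mathcal G}\|F_{\mathcal C}\|\Big)^{-K}.
\]
\end{lemma}

\begin{proof}
Up to a factor $O(N^{-r/2})$, the cumulant is the sum over $\bi_1,\dots,\bi_r$ of the joint cumulants of the products $\xi_{\bi_e}\xi_{\bi_e+\bj_e}$. By the Leonov--Shiryaev formula \cite[Theorem 2.3.2]{Br}, each of these is a sum, over the indecomposable partitions of the $2r$ factors, of the products of the cumulants of the classes. Partitions with a singleton contribute zero. Take the classes as vertices, and let edge $e$ lead from the class of $\xi_{\bi_e}$ to that of $\xi_{\bi_e+\bj_e}$. Indecomposability means that this graph is connected.

Let $\Delta$ be the sum of the diameters of the classes. By \eqref{decay}, the product of cumulants is at most $C(1+\Delta)^{-K'}$ for any $K'$. Going round a cycle shows that $\|F_{\mathcal C}\|\le\Delta$. By connectedness, each $\bi_e$ lies within distance $\Delta$ of a point determined by $\bi_1$ and the lags. So at most $CN(1+s)^{q(r-1)}$ tuples have $\Delta\le s$. Summation over $\Delta\ge\max\|F_{\mathcal C}\|$ completes the proof.
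\end{proof}

In particular, all moments of the $Z_\bj$ are uniformly bounded. The next lemma lists the non-Gaussian contributions which can survive when $M\asymp N$.

\begin{lemma}\label{poly}
Let $J$ be admissible with $M=|J|\to\infty$. For $a=1,\dots,p$ let $Y_a=M^{-1/2}\sum_{\bj\in J}c_{a,\bj}H_{\ell_a}(Z_\bj)$, with fixed $\ell_a\ge1$ and uniformly bounded coefficients. Put $\kappa^G=\ell_1!\,M^{-1}\sum_{\bj,\bk}c_{1,\bj}c_{2,\bk}r_{\bj\bk}^{\ell_1}$ if $p=2$ and $\ell_1=\ell_2$, and $\kappa^G=0$ otherwise. Then
\[
\kappa(Y_1,\dots,Y_p)=\kappa^G+\kappa^*+o(1).
\]
Here $\kappa^*=0$ except in the following three cases:
\begin{itemize}
\item[(i)] $p\ge3$ and all $\ell_a=1$;
\item[(ii)] exactly two $\ell_a$ equal $2$ and all others equal $1$;
\item[(iii)] $p=1$ and $\ell_1=3$.
\end{itemize}
In these cases, with $Z_{\bj_a}$ repeated $\ell_a$ times in the cumulant,
\[
\kappa^*=M^{-p/2}\sum_{\bj_1,\dots,\bj_p\in J}c_{1,\bj_1}\cdots c_{p,\bj_p}\,\kappa(Z_{\bj_1},\dots,Z_{\bj_1},\dots,Z_{\bj_p},\dots,Z_{\bj_p})=O\big(\sqrt{M/N}\big).
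\]
Moreover, for every admissible $J$,
\begin{equation}\label{third}
\sum_{\bj,\bk\in J}|\kappa(Z_\bj,Z_\bj,Z_\bk)|\le CMN^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Form a table whose row $a$ consists of $\ell_a$ copies of $Z_{\bj_a}$. Expand $\E\prod_a\exp(s_aZ_{\bj_a}-s_a^2/2)$ as a formal power series. Since the $Z_\bj$ are standardized, this gives the diagram formula
\[
\kappa\big(H_{\ell_1}(Z_{\bj_1}),\dots,H_{\ell_p}(Z_{\bj_p})\big)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa(B).
\]
Here $\mathcal P$ runs over the partitions of the table which connect all rows and have no singleton and no two-element block within a row. Put $e=\sum_B(|B|-2)$. The partitions with $e=0$ give $\kappa^G$ if $p\le2$. If $p\ge3$, they give $O(M^{1-p/2})$, by summing along a spanning tree of the rows and using \eqref{rows}.

Now let $e>0$, and choose for each block a graph $\mathcal G_B$ as in Lemma~\ref{graph}. Each cycle form is an integer combination of $\bj_1,\dots,\bj_p$. Let $W_B\subset\R^p$ be the span of the coefficient vectors of the cycles of $\mathcal G_B$, and let $r_*=\dim\sum_BW_B$. Select $r_*$ independent forms and $r_*$ lags on which they have an invertible coefficient matrix. If the other lags are fixed, the values of these forms determine the selected lags. By Lemma~\ref{graph}, the sum of the absolute contributions is therefore at most
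\begin{equation}\label{count}
CM^{-p/2}M^{p-r_*}N^{-e/2}=CM^{-s/2}(M/N)^{e/2},\qquad s=2r_*+e-p .
\end{equation}
Since $M\le2^qN$, it remains to show that $s\ge0$ and to find the cases of equality.

\emph{Step 1: $s\ge0$.} Order the blocks arbitrarily. Call a row new for $B$ if it meets $B$ but no earlier block. Let $n_B$ be the number of new rows, and let $d_B$ be the increase in dimension caused by $W_B$. Then
\[
s=\sum_Bs_B,\qquad s_B=|B|-2+2d_B-n_B .
\]
If $d_B\ge1$, then $s_B\ge0$. Suppose that $s_B<0$, so that $d_B=0$ and $n_B\ge|B|-1$. Every cycle form of $\mathcal G_B$ then has coefficient zero at every new row. Hence an edge which is the only element of $B$ in a new row lies on no cycle. The remaining edges, if any, are a single edge from an old row or two edges from the same new row. In the latter case neither is a loop.

Now $\mathcal G_B$ has a cycle, as its degrees are at least two. So it has exactly one, formed by these remaining edges. A connected graph with all degrees at least two and exactly one cycle equals that cycle. Thus $B$ is a singleton or a pair within a row, which is excluded.

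\emph{Step 2: if $s=0$, there is only one block.} If $s=0$, then all $s_B$ vanish, for every ordering. Suppose that there are several blocks, and fix one of them, $B$. It shares a row with another block, so $n_B$ is strictly smaller when $B$ is placed last than when it is placed first. Since $s_B=0$ in both cases, the same is true of $d_B$.

Consequently $d_B=1$ and $n_B=|B|$ when $B$ is first, whereas $d_B=0$ and $n_B=|B|-2$ when $B$ is last. The first statement shows that the edges of $\mathcal G_B$ come from distinct rows and that there is only one cycle. So $\mathcal G_B$ is a cycle whose form involves every row met by $B$. When $B$ is last, $d_B=0$ therefore forces $n_B=0$, that is, $|B|=2$. As $B$ was arbitrary, $e=0$, a contradiction.

\emph{Step 3: one block.} Here $s=0$ means $\sum_a(\ell_a-1)=2-2r_*$. This leaves (i), (ii), and the case of one row of length three with all other rows of length one. In the last case $r_*=0$. If $p\ge2$, an edge from a row of length one lies on no cycle and is thus a bridge. By the degree condition, each side of the bridge contains a cycle. Both cycle forms vanish, so each uses at least two of the three edges of the long row. This is impossible, and we are in case (iii).

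Finally, \eqref{third} concerns one block with $p=2$ and $e=1$. There $s\ge0$ implies $r_*\ge1$, and \eqref{count} gives the claim.
\end{proof}

To pass to general functions we need an Edgeworth expansion with error $o(1/N)$. For lattice fields this cannot be expected for discontinuous test functions, so we prove it for band-limited ones. Let $T$ be one of
\begin{equation}\label{T}
T=N^{1/2-\epsilon},\qquad T=c_0\sqrt N,\qquad T=N .
\end{equation}
The first choice, with any fixed $\epsilon\in(0,1/4]$, is allowed under Assumption 1. The second, with a sufficiently small $c_0>0$, is allowed for bounded finitely dependent fields. The third is allowed under Assumptions 1 and 2.

For distinct $\bj,\bk$ in an admissible set and $u\in\R^2$, let $K_r(u)$ be $\mathrm i^r/r!$ times the $r$th cumulant of $u_1Z_\bj+u_2Z_\bk$. Put $P_{\bj\bk}=1+K_3+K_4+K_3^2/2$, and let $\Psi_{\bj\bk}$ be the signed measure with Fourier transform $e^{K_2}P_{\bj\bk}$. Define $P_\bj$ and $\Psi_\bj$ in the same way from $Z_\bj$ alone.

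\begin{lemma}\label{edge}
For $a=1,2$ let $f_a(x)=(1+x^2)^dg_a(x)$, where $g_a$ is continuous and integrable, with Fourier transform supported in $[-2T,2T]$. Then
\begin{align*}
\Big|\E f_1(Z_\bj)-\int f_1\,d\Psi_\bj\Big|&\le C_dN^{-5/4}\|g_1\|_{L^1},\\
\Big|\E f_1(Z_\bj)f_2(Z_\bk)-\int f_1\otimes f_2\,d\Psi_{\bj\bk}\Big|&\le C_dN^{-5/4}\|g_1\|_{L^1}\|g_2\|_{L^1}.
\end{align*}
\end{lemma}

\begin{proof}
We prove the second bound; the first follows by the same argument in one variable. Let $\chi$ be the characteristic function of $(Z_\bj,Z_\bk)$. By Fourier inversion it suffices to show, for each multi-index $\nu$, that
\begin{equation}\label{four}
\int_{\|u\|\le3T}\big|\partial^\nu(\chi-e^{K_2}P_{\bj\bk})(u)\big|\,du=O(N^{-5/4}).
\end{equation}
We use a bound of F\'eray, M\'eliot and Nikeghbali \cite[Section 9.1]{FMN}. Suppose that $N'$ variables, bounded by $A$, are indexed by a graph of maximal degree $D'$, such that any two disjoint subfamilies not joined by an edge are independent. Then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}N'(D'+1)^{r-1}A^r$ in absolute value.

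\emph{The case $T=N^{1/2-\epsilon}$.} Choose $\beta>0$ with $3(q+2)\beta<\epsilon$ and $5(q+2)\beta\le1/4$. Let $\widetilde\xi_\bi$ be $\E(\xi_\bi\mid\eta_\bl:\|\bl-\bi\|\le N^\beta)$, clipped at $\pm N^\beta$. Define $\widetilde Z_\bj$ from $\widetilde\xi$, with the same scaling factor as $Z_\bj$ and centered at its own mean. Mark the derived quantities by a tilde. Then $\E|Z_\bj-\widetilde Z_\bj|^p=O(N^{-K})$ for every $p$. So each fixed cumulant, and each derivative of $\chi$ on $\|u\|\le3T$, changes by $O(N^{-K})$. It is enough to prove \eqref{four} for the tilde quantities.

Up to a constant, $u_1\widetilde Z_\bj+u_2\widetilde Z_\bk$ is a sum of at most $2N$ products, each bounded by $C\|u\|N^{2\beta-1/2}$. Join two products if a site of one is within distance $2N^\beta+r_0$ of a site of the other. The degrees are $O(N^{q\beta})$, whatever the lags. Hence
\[
|\widetilde K_r(u)|\le N\big(L\|u\|/\sqrt N\big)^r,\qquad r\ge2,\qquad L=CN^{(q+2)\beta}.
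\]
By polarization this also holds for $u\in\mathbb C^2$, after enlarging $C$. On the complex ball $\|u\|\le4T$ we thus have $\widetilde\chi=\exp(\widetilde K_2+\mathcal E)$ with $\mathcal E=\sum_{r\ge3}\widetilde K_r$, and
\[
|\mathcal E|\le8L^3TN^{-1/2}\|u\|^2,\qquad |\mathcal E-\widetilde K_3-\widetilde K_4|\le2L^5N^{-3/2}\|u\|^5\le CN^{-5/4}\|u\|^5 .
\]
Here $L^3TN^{-1/2}\to0$. Lemma~\ref{graph} gives $|\widetilde K_r(u)|\le CN^{1-r/2}\|u\|^r$ for $r=3,4$. Lemma~\ref{bart}(c) gives $|e^{\widetilde K_2}|\le Ce^{-2c\|u\|^2}$ if $\|\operatorname{Im}u\|\le1$. Using $|e^{\mathcal E}-1-\mathcal E-\mathcal E^2/2|\le|\mathcal E|^3e^{|\mathcal E|}$, we obtain for these $u$
\[
|\widetilde\chi-e^{\widetilde K_2}\widetilde P_{\bj\bk}|\le CN^{-5/4}e^{-c\|u\|^2}.
\]
Cauchy's estimates yield a bound of the same kind for the derivatives at real $\|u\|\le3T$. This proves \eqref{four}.

\emph{The case $T=c_0\sqrt N$.} Take $\widetilde\xi=\xi$. Then $L$ is constant, and the same proof applies if $c_0$ is small.

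\emph{The case $T=N$.} The first case covers $\|u\|\le3N^{1/4}$. Up to a constant, $u_1Z_\bj+u_2Z_\bk$ is a quadratic form in $(\xi_\bi)_{\bi\in\Gamma_\bn}$. Its symmetric matrix $Q$ has absolute row sums at most $C\|u\|/\sqrt N$. Let $\Sigma$ be the covariance matrix of $\xi^{(2)}$ on $\Gamma_\bn$, which has bounded norm, and let $\varsigma_l$ be the eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. Then $\varsigma_l^2\le C\|u\|^2/N$. Moreover, $2\sum_l\varsigma_l^2$ is the variance of the same quadratic form in $\xi^{(2)}$. By Lemma~\ref{bart}(c) it is at least $c\|u\|^2$.

Condition on $\xi^{(1)}$ and use $|\E e^{\mathrm i(\varsigma G^2+yG)}|\le(1+4\varsigma^2)^{-1/4}$, valid for all real $y$. By concavity of the logarithm,
\[
|\chi(u)|\le\prod_l(1+4\varsigma_l^2)^{-1/4}\le(1+c\|u\|^2/N)^{-cN}.
\]
This is at most $\exp(-cN^{1/4})$ for $\|u\|\ge N^{1/8}$. All derivatives of $\chi$ are uniformly bounded. So the Landau--Kolmogorov interpolation inequality on unit balls gives $\partial^\nu\chi(u)=O(N^{-K})$ uniformly on $\|u\|\ge N^{1/4}$. The same bound holds for $\partial^\nu(e^{K_2}P_{\bj\bk})$, and \eqref{four} follows.
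\end{proof}

The next lemma is an elementary substitute for the band-limited majorants of Beurling and Selberg, see \cite{Va}.

\begin{lemma}\label{sand}
Let $\|g\|_{L^1}+\operatorname{TV}(g)\le1$. There are continuous integrable functions $g^0,g^1$, with Fourier transforms supported in $[-T,T]$, such that
\[
|g-g^0|\le g^1,\qquad \|g^0\|_{L^1}\le1,\qquad \sup|g^0|\le1,\qquad\|g^1\|_{L^1}\le C/T .
\]
\end{lemma}

\begin{proof}
Note that $\sup|g|\le1$. Let $p_0$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let $g^0$ be the convolution of $g$ with $Tp_0(T\cdot)$. The Stieltjes measure $\mu$ of the variation function of $g$ has mass at most one, and $|g(x)-g(y)|\le\mu([x,y])$ for $x<y$. Since $\int_{|t|\ge s}p_0\le C/(1+s^2)$, Fubini's theorem gives
\[
|g(x)-g^0(x)|\le C\int\frac{\mu(dy)}{1+T^2(x-y)^2}.
\]
The function $\Theta(s)=\sin^2(s/2)/s^2+\cos^2(s/2)/(s-\pi)^2$ is integrable, has Fourier transform supported in $[-1,1]$ and is at least $(|s|+\pi)^{-2}$. Take $g^1(x)=C\int\Theta(T(x-y))\,\mu(dy)$ with a large $C$.
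\end{proof}

We can now prove the main estimate.

\begin{lemma}\label{key}
Let $J$ be any admissible set, $M=|J|$, and let $T$ be as in \eqref{T}. Then
\[
\E\Big|\sum_{\bj\in J}\big(h_\bj(Z_\bj)-\E h_\bj(G)\big)\Big|
\le C\sqrt M\max_\bj\|h_\bj\|_\phi+C_d\sqrt M\Big(N^{-1/8}+\frac{\sqrt M}T\Big)\max_\bj\|h_\bj\|_{(d)},
\]
where $C$ does not depend on $d$.
\end{lemma}

\begin{proof}
Assume that $\max\|h_\bj\|_{(d)}=1$. Apply Lemma~\ref{sand} to $g_\bj=h_\bj/(1+x^2)^d$, and put $f_\bj=(1+x^2)^dg_\bj^0$. Lemma~\ref{edge}, applied to the majorant $(1+x^2)^dg^1_\bj$, gives $\E|(h_\bj-f_\bj)(Z_\bj)|\le C_d/T$. Also $\E|(h_\bj-f_\bj)(G)|\le C_d/T$ and $\|h_\bj-f_\bj\|_\phi\le C_dT^{-1/2}\le C_dN^{-1/8}$. At the cost of $C_dM/T$ we may therefore replace $h_\bj$ by $f_\bj$. Write $f_*=\max\|f_\bj\|_\phi$.

The density of $\Psi_\bj$ is $\phi$ times $1$ plus a combination of $H_3,H_4,H_6$ with coefficients $O(N^{-1/2})$. By Lemma~\ref{edge},
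\[
\sum_\bj|\E f_\bj(Z_\bj)-\E f_\bj(G)|\le CMN^{-1/2}f_*+C_dMN^{-5/4}.
\]
This is of the required size, since $M\le2^qN$. It remains to bound the variance. Applying Lemma~\ref{edge} to $f_\bj^2$ gives $\E f_\bj(Z_\bj)^2\le f_*^2+C_dN^{-1/2}$. For $\bj\ne\bk$,
\[
\Cov(f_\bj(Z_\bj),f_\bk(Z_\bk))=\int f_\bj\otimes f_\bk\,d(\Psi_{\bj\bk}-\Psi_\bj\otimes\Psi_\bk)+O(N^{-5/4}).
\]
With $e_0(u)=e^{-\|u\|^2/2}$, the Fourier transform of this signed measure is
\[
(e^{K_2}-e_0)+(e^{K_2}-e_0)(P_{\bj\bk}-1)+e_0\,(P_{\bj\bk}-P_\bj\otimes P_\bk).
\]

The first term contributes a Gaussian covariance, which is at most $|r_{\bj\bk}|f_*^2$ in absolute value by \eqref{rows}. For the second term, consider the bivariate normal densities with correlations $r$ and $0$, where $|r|\le\rho_0$. Each derivative of their difference is bounded by $C|r|e^{-c\|x\|^2}$. So this term contributes at most $C_d|r_{\bj\bk}|N^{-1/2}$.

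In the third term the pure third cumulants cancel. What remains is $e_0$ times a polynomial of degree at most $12$, whose coefficients are bounded by a constant times
\[
\varkappa_{\bj\bk}=|\kappa(Z_\bj,Z_\bj,Z_\bk)|+|\kappa(Z_\bj,Z_\bk,Z_\bk)|+N^{-1}.
\]
Now $(\mathrm iu_1)^a(\mathrm iu_2)^be_0$ is the Fourier transform of $H_a\phi\otimes H_b\phi$. Hence this term contributes at most $C\varkappa_{\bj\bk}f_*^2$. Summing with \eqref{rows} and \eqref{third}, we arrive at
\[
\Var\sum_{\bj\in J}f_\bj(Z_\bj)\le CMf_*^2+C_dMN^{-1/4},
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{clt} and~\ref{all}]
In each case $T$ can be chosen from \eqref{T} so that $\sqrt M/T\to0$. Let $\Pi_rh=\sum_{\ell\le r}a_\ell(h)H_\ell/\ell!$, $r\ge3$, and define $U_\bn^{(r)}$ and $V_\bn^{(r)}$ with $\Pi_rh_\bj$ in place of $h_\bj$. By Helly's theorem and dominated convergence, a set bounded in $\|\cdot\|_{(d)}$ is relatively compact in $L^2(\phi)$. Hence $\epsilon_r=\sup_{\bn,\bj}\|h_\bj-\Pi_rh_\bj\|_\phi\to0$, as $r\to\infty$. For fixed $r$ the norms $\|h_\bj-\Pi_rh_\bj\|_{(d+r)}$ are bounded. Lemma~\ref{key} and \eqref{rows} yield
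\begin{equation}\label{trunc}
\limsup_{\bn\to\infty}\E|U_\bn-U_\bn^{(r)}|\le C\epsilon_r,\qquad |V_\bn-V_\bn^{(r)}|\le C\epsilon_r^2,
\end{equation}
with $C$ independent of $r$.

If $M=o(N)$, Lemma~\ref{poly} shows that $U_\bn^{(r)}$ has variance $V_\bn^{(r)}+o(1)$ and that all its other cumulants tend to zero. By the method of moments, $\E\exp(\mathrm isU_\bn^{(r)})-\exp(-s^2V_\bn^{(r)}/2)\to0$ for each $s\in\R$. Letting $r\to\infty$ in \eqref{trunc} proves Theorem~\ref{clt}.

In Theorem~\ref{all} only orders $\ell_a\ge2$ occur. The exceptional cases of Lemma~\ref{poly} are then (iii), which gives the mean $b_\bn$, and (ii) with $p=2$, which adds $V_\bn'$ to the variance. The cumulants of order $p\ge3$ still tend to zero, and we conclude in the same way.
\end{proof}

\subsection{Proofs of Section~\ref{S3}}

We begin with a reduction common to both theorems. Let $R_*=R$ in Theorem~\ref{sub} and $R_*=N^{1/q}$ in Theorem~\ref{crit}. Since $R\ge N^{1/(2\alpha)}$, we can fix $\beta>0$ with $N^\beta=o(R_*^{1/2})$. Choose $\theta$ with $m_i\le\theta n_i$. In the unrestricted case $\alpha>q$ of Theorem~\ref{sub}, take $\theta=1/2$ instead. Let $J$ consist of the $\bj\in\Lambda_\bn$ with $|\bj|\le\bm m$ and $\|\bj\|>N^\beta$ whose first non-zero coordinate is positive. This set is admissible. For $\bj\in J$ put
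\[
s_\bj^2=N\Var\hg(\bj),\qquad y_\bj=\sqrt N\gamma(\bj),\qquad\tau_\bj=\sqrt N\,c_\bn(\bj)_+,
\]
\[
h_\bj(z)=\cT_{\tau_\bj}(s_\bj z+y_\bj),\qquad h_\bj^{lin}(z)=w(t_\bj)s_\bj z .
\]
The $s_\bj$ are bounded and bounded away from zero. By \eqref{decay}, $y_\bj=O(N^{-K})$ uniformly on $J$.

\begin{lemma}\label{red}
We have
\begin{align*}
\sqrt N(\scut-\sigma^2)&=2\sum_{\bj\in J}\big(h_\bj(Z_\bj)-\E h_\bj(G)\big)+o_\PP(R_*^{q/2}),\\
\sqrt N(\slin-\sigma^2)&=2\sum_{\bj\in J}h^{lin}_\bj(Z_\bj)+o_\PP(R_*^{q/2}).
\end{align*}
Moreover, $a_\ell(h_\bj)=O(N^{-K})$ uniformly on $J$ for every even $\ell$, and for $d\ge2$
\begin{equation}\label{norm}
\|h_\bj\|_{(d)}+\|h_\bj^{lin}\|_{(d)}\le C_d(1+\tau_\bj)^{2-2d}.
\end{equation}
\end{lemma}

\begin{proof}
The function $h_\bj$ equals $s_\bj z+y_\bj$ on two half-lines and vanishes elsewhere. For $\tau_\bj\ge1$ these half-lines lie in $\{|z|\ge c\tau_\bj\}$. Together with the Gaussian decay of $w$ this gives \eqref{norm}. For even $\ell$, the function $y\mapsto\E\cT_\tau(sG+y)H_\ell(G)$ vanishes at zero. Its derivative $s^{-1}\E\cT_\tau(sG+y)H_{\ell+1}(G)$ is bounded for $|y|\le1$, uniformly in $\tau$. This proves the claim on the even coefficients. In particular the centering terms $\E h_\bj(G)$ are negligible.

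Lags outside $\Lambda_\bn$ occur only if $\alpha>q$, and there $c_\bn(\bj)\ge cN^{\alpha/q-1}$. Since all moments are finite, $\max_\bj|\hg(\bj)|\le\max_{\bi\in\Gamma_\bn}\xi_\bi^2=o_\PP(N^a)$ for every $a>0$. With probability tending to one, none of these lags enters $\scut$. Their weights in $\slin$ are $O(N^{-K})$.

For $\|\bj\|\le N^\beta$, \eqref{shape} shows that thresholding changes $\hg(\bj)$ by at most $N^{-1/2}$. Further, $\E|\hg(\bj)-\gamma(\bj)|\le CN^{-1/2}$. Since $1-w(t)\le Ct$, we also have
\[
(1-w(t_\bj))|\gamma(\bj)|\le CN^{-1/2}\|\bj\|^\alpha|\gamma(\bj)|\le CN^{-1/2}.
\]
In both statistics these lags therefore contribute $\sum_{\|\bj\|\le N^\beta}\gamma(\bj)+O_\PP(N^{q\beta-1/2})$. The sum equals $\sigma^2+O(N^{-K})$, and $N^{q\beta}=o(R_*^{q/2})$. The remaining lags form $J\cup(-J)$, and on $J$ we have $\sqrt N\hg(\pm\bj)=s_\bj Z_\bj+y_\bj$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sub}]
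Fix $u_1,u_2\in\R$ and put $f_\bj=u_1h_\bj^{lin}+u_2(h_\bj-h_\bj^{lin})$. By Lemma~\ref{red} and the Cram\'er--Wold device, we have to show that
\begin{equation}\label{goal}
2R^{-q/2}\sum_{\bj\in J}\big(f_\bj(Z_\bj)-\E f_\bj(G)\big)\Rightarrow\mathcal N(0,u_1^2V_1+u_2^2V_2).
\end{equation}
For $A\ge1$ let $J_A=\{\bj\in J:\|\bj\|\le AR\}$ and $D_A=\{x\in D:\|x\|<A\}$. Then $|J_A|/R^q\to\operatorname{vol}(D_A)/2$.

Let $\bj/R\to x\in D_A$ with $x_1>0$ and $\|x\|\ne1$. Since $R=o(N^{1/q})$, we have $N_\bj/N\to1$. Lemma~\ref{bart} and \eqref{shape} give $s_\bj^2\to v$, $\tau_\bj\to\tau(x)_+$ and $t_\bj\to t(x)$. Thus $f_\bj$ converges in $L^2(\phi)$ to
\[
f_x=\sqrt v\,\big[u_1w(t(x))H_1+u_2\big(\cT_{t(x)}-w(t(x))H_1\big)\big],
\]
and so does $f_{\bj+\bu}$ for each fixed $\bu$. Also $r_{\bj,\bj+\bu}\to\rho(\bu)$, and $\sum_{\bk\in J}\psi(\bj+\bk)\to0$ because $j_1\to\infty$. By Lemma~\ref{bart}(a), \eqref{rows} and dominated convergence,
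\begin{equation}\label{inner}
\sum_{\bk\in J_A}\sum_{\ell\ge1}\frac{a_\ell(f_\bj)a_\ell(f_\bk)}{\ell!}r_{\bj\bk}^\ell\ \to\ \sum_{\ell\ge1}\frac{\varrho_\ell}{\ell!}a_\ell(f_x)^2 .
\end{equation}
The left-hand side is uniformly bounded. We may therefore sum over $\bj\in J_A$, divide by $R^q$ and pass to the integral over $D_A\cap\{x_1>0\}$. Note that $v\varrho_1=\sigma^4$. Theorem~\ref{clt} now gives \eqref{goal} with $J_A$ in place of $J$ and $D_A$ in place of $D$.

Split $J\setminus J_A$ into the shells $2^lAR<\|\bj\|\le2^{l+1}AR$, $l\ge0$. The $l$th shell has at most $C(2^lAR)^q$ points, and by \eqref{shape} we have $\tau_\bj\ge(2^lA)^\alpha$ on it. Choose $T$ from \eqref{T} with $R^{q/2}\le T$, and choose $d$ with $\alpha(2d-2)\ge q+1$. By Lemma~\ref{key}, \eqref{norm} and $\|\cdot\|_\phi\le C_d\|\cdot\|_{(d)}$, the contribution of all shells to \eqref{goal} has $L^1$ norm at most
\[
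C\sum_{l\ge0}(2^lA)^{q-\alpha(2d-2)}\le C/A .
\]
Letting $A\to\infty$ proves \eqref{goal}. The integrals over $D$ are finite, since $|\varrho_\ell|\le\sum_\bu|\rho(\bu)|$ and $w(t(x))$ is integrable.

Finally, $\rho^\ell$ is a summable positive definite function, so $\varrho_\ell\ge0$. Since $|\rho(\bu)|<1$ for $\bu\ne\bz$, we have $\varrho_\ell\to1$. For $0<t<\infty$, the function $\cT_t$ is not almost everywhere equal to a polynomial, so infinitely many $A_\ell(t)$ are non-zero. For $t\in\{0,\infty\}$, all $A_\ell(t)$ with $\ell\ge3$ vanish. This proves the criterion for $V_2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crit}]
Now $|J|\asymp N$, and we take $T=N$. For almost every $x\in D$ with $x_1>0$, the convergence $\bj/N^{1/q}\to x$ implies
\begin{equation}\label{loc}
N_\bj/N\to\varpi(x),\qquad s_\bj^2\to v/\varpi(x),\qquad h_\bj\to\sqrt{v/\varpi(x)}\;\cT_{t(x)}\quad\text{in }L^2(\phi).
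\end{equation}
For $r\ge3$ put
\[
L_\bn=\frac2{\sqrt N}\sum_{\bj\in J}a_1(h_\bj)Z_\bj,\qquad
W_{\bn,r}=\frac2{\sqrt N}\sum_{\bj\in J}\sum_{\ell=3}^r\frac{a_\ell(h_\bj)}{\ell!}H_\ell(Z_\bj).
\]
We use Lemma~\ref{red}, which also disposes of the order $\ell=2$, and \eqref{trunc}. They show that $\scut-\sigma^2-L_\bn-W_{\bn,r}$ is the sum of an $o_\PP(1)$ term and a term of $L^1$ norm at most $C\epsilon_r+o(1)$.

By Lemma~\ref{poly}, all mixed cumulants of $L_\bn$ and $W_{\bn,r}$ tend to zero. So do the cumulants of $W_{\bn,r}$ of order at least three. The argument for \eqref{inner}, now based on \eqref{loc}, gives $\Var W_{\bn,r}\to V_3^{(r)}$, the partial sum of $V_3$ over $\ell\le r$. For the mean, Lemma~\ref{poly} gives
\[
\E W_{\bn,r}=\frac1{3\sqrt N}\sum_{\bj\in J}a_3(h_\bj)\,\E Z_\bj^3+o(1).
\]
Apply Lemma~\ref{graph} with three equal lags $\bj\in J$. A graph with a non-zero cycle form contributes $O(N^{-K})$, because $\|\bj\|>N^\beta$. This removes loops, triangles and oppositely directed parallel edges. Only the graph with three equally directed edges between two vertices is left. Its contribution to $\E X_\bj^3$ is
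\[
N_\bj^{-3/2}\sum_{\bi_1,\bi_2,\bi_3\in\Gamma_\bn(\bj)}(\E\xi_{\bi_1}\xi_{\bi_2}\xi_{\bi_3})^2=N_\bj^{-1/2}(\zeta+o(1)).
\]
Hence $\sqrt N\,\E Z_\bj^3\to\zeta v^{-3/2}\varpi(x)^{-1/2}$ in the situation of \eqref{loc}. Dominated convergence yields $\E W_{\bn,r}\to B$.

It remains to treat $L_\bn$. Put $k_\bn(\pm\bj)=Na_1(h_\bj)/(N_\bj s_\bj)$ for $\bj\in J$, and $k_\bn=0$ elsewhere. Then
\[
L_\bn=\frac1N\sum_{\bi,\bl\in\Gamma_\bn}k_\bn(\bi-\bl)\big(\xi_\bi\xi_\bl-\gamma(\bi-\bl)\big).
\]
The $k_\bn$ are uniformly bounded. For almost every $x$, $\bj/N^{1/q}\to x$ implies $k_\bn(\bj)\to k(x)$. Expand the $p$th cumulant of $L_\bn$, $p\ge2$, by the Leonov--Shiryaev formula. By \eqref{decay}, a partition with $p'$ classes contributes $O(N^{p'-p})$. So only the $2^{p-1}(p-1)!$ indecomposable pairings remain. Each of them contributes
\[
N^{-p}\sum_{\bi_a,\,\bi_a+\bu_a\in\Gamma_\bn}\ \prod_{a=1}^p\gamma(\bu_a)\,k_\bn(\bi_a+\bu_a-\bi_{a+1})
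\ \to\ \sigma^{2p}\int\prod_{a=1}^pk(x_a-x_{a+1})\,dx=\sigma^{2p}\sum_l\nu_l^p ,
\]
by dominated convergence. Here indices are cyclic and each $x_a$ ranges over $\prod_i[0,\lambda_i]$.

Thus all cumulants of $L_\bn+W_{\bn,r}$ converge to those of
\[
\sigma^2\sum_l\nu_l(G_l^2-1)+\big(V_3^{(r)}\big)^{1/2}G_0+B .
\]
This variable has a finite moment generating function near zero, so the method of moments gives weak convergence. Letting $r\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{iff}]
In case (i), $R^q=N^{q/(2\alpha)}$, and in case (ii), $R^q\sim(\delta N)^{q/\alpha}$. Above the stated exponents Theorem~\ref{sub} applies and gives consistency. Otherwise Theorem~\ref{crit} applies with $\mu_i=\theta\lambda_i$. Since $k>0$ near the origin and $\sigma^2>0$, the limit has positive variance, and the estimator is not consistent.
\end{proof}

\end{document}
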